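# The Worst-Case Bias of HC2 in Fixed-Effect Designs with Uniform Leverage and I.I.D. Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the HC2 variance estimator can fall short in regressions with many fixed effects. We assume i.i.d. treatment innovations, independent errors with a common variance function, and leverage converging uniformly to the saturation $\rho<1$. The smallest fraction of the true variance that HC2 can deliver in the limit is $3/4$ with one fixed-effect factor, $3/7$ with two, and $0$ with three. All three infima are exact. A nominal 5% test therefore has worst-case asymptotic size 8.96%, 19.95% and 100%, respectively. The two-factor bound holds at every saturation, whereas the classical guarantee $1-\rho$ vanishes as $\rho\to1$. It follows from a sharp inequality for fourth powers of electrical currents, for which cubic graphs of large girth are asymptotically extremal. For a Gaussian treatment whose standardized within residual drives the error variance, two factors guarantee the fraction $1/3$ without uniform leverage.

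## 1. Introduction

Regressions on worker–firm, student–teacher and trade data often spend a large share $\rho$ of their degrees of freedom on fixed effects (FE). Halkiewicz (2026) compares the usual heteroskedasticity-robust variance estimators in this regime and recommends HC2. Under asymptotically uniform leverage, he expresses its limit as an effective variance $\omega^2_{\rm eff}$, which may differ from the true score variance $\omega^2$. He conjectures that in balanced multi-way designs with i.i.d. sampling the two nearly agree, with deviations of at most $O(\rho^2)$, even when the error variance depends on the within-transformed treatment.

We find how much agreement can be guaranteed. When the variance function is common to all observations, a single design coefficient $\theta\in(0,1]$ governs the limit:
$$\omega^2_{\rm eff}=\theta\,\omega^2+(1-\theta)\,\sigma^2,$$
where $\sigma^2$ is the average error variance. The infimum of $\omega^2_{\rm eff}/\omega^2$ over variance functions is $\theta$. The problem is thus to minimize $\theta$ over FE designs. Under asymptotically uniform leverage, we obtain three results.

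First, balance does not make the bias second order. In every such design, $1-\theta=\rho+O(\rho^2)$ as $\rho\to0$.

Second, with two factors the worst-case bias stops growing. We prove that $\theta\ge3/7$ in the limit, at every saturation and for every pattern of matches. The constant is attained in the limit at $\rho=2/3,\,5/6,\,8/9,\dots$. This is the main result. It implies that, under our assumptions, rejecting when the HC2 $t$-statistic exceeds 3 in absolute value is asymptotically valid at the 5% level.

Third, no such guarantee survives a third factor. We construct three-factor designs, with equal cell sizes within each factor, in which $\theta$ is within a power of a logarithm of its trivial lower bound $1-\rho$.

**Related literature.** HC2 is the estimator of MacKinnon and White (1985). Leverage bounds of the kind introduced by Chesher and Jewitt (1987) guarantee it the fraction $1-\rho$ of the true variance. Stock and Watson (2008) computed the bias of robust standard errors in one-way panels, and our one-factor constant is a simple consequence of such a calculation. Cattaneo, Jansson and Newey (2018) expand the HC family under many covariates and prove its inconsistency. Our Theorem 2.1 is a special case of that type of expansion, included to make the extremal problem precise.

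Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020), Jochmans (2022), Chen (2026) and Jing and Mikusheva (2026) develop consistent alternatives under various design conditions. To our knowledge, no earlier work bounds the shortfall of HC2 in general two-way networks independently of the saturation.

The graph representation of two-way FE is standard (Jochmans and Weidner, 2019), as are the facts about currents that we use (Lyons and Peres, 2016). The closest graph inequalities are the localization bounds of Schild, Rao and Srivastava (2018) and Gurel-Gurevich, Nachmias and Sachdeva (2026). Through Hölder's inequality these give lower bounds on $\theta$, but the bounds decay with the size of the graph. Our averaging over non-backtracking walks is in the spirit of Alon, Hoory and Linial (2002). The reduction to three factors copies variables, as do the universality constructions of De Loera and Onn (2006).

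Section 2 reduces the behavior of HC2 to $\theta$. Section 3 solves the extremal problem. Section 4 gives numerical consequences, and Section 5 discusses scope.

## 2. Setup and Asymptotic Framework

### 2.1 Model and design coefficient

A *factor* is a partition of the $n$ observations into cells. A *design* is a nonrandom collection of factors, and not every combination of cells need be observed. Let $D$ contain all cell dummies, and let $M$ be the orthogonal projection onto the complement of their span. Put $m=\operatorname{tr}M$ and $\rho_n=1-m/n$. Observations with $M_{ii}=0$ do not affect the slope estimate and are deleted. Define
$$\theta(M)=\frac1m\sum_{i,j}\frac{M_{ij}^4}{M_{ii}M_{jj}},\qquad \epsilon(M)=\frac{\max_iM_{ii}}{\min_iM_{ii}}-1 .$$
Leverage is uniform when $\epsilon=0$. The diagonal terms and Cauchy–Schwarz give $\theta\ge1-\rho_n$. The relations $M_{ij}^2\le M_{ii}M_{jj}$ and $\sum_jM_{ij}^2=M_{ii}$ give $\theta\le1$.

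The data follow
$$Y=X\beta_0+D\lambda+u,\qquad X=D\kappa+\sqrt{Q_n}\,\xi ,$$
with arbitrary $\lambda$, $\kappa$ and $Q_n>0$. Write $\tilde X=MX$ and $Z_i=(M\xi)_i/\sqrt{M_{ii}}$. Let $\hat\beta$, $\hat u_i$ and $H_{ii}$ be the slope, residuals and leverages of the full regression, and set
$$\hat\Omega=\sum_i\frac{\tilde X_i^2\hat u_i^2}{1-H_{ii}},\qquad T^{\rm HC2}=\frac{\|\tilde X\|^2(\hat\beta-\beta_0)}{\hat\Omega^{1/2}} .$$

**Assumption 2.1.**

1. $\min_iM_{ii}$ is bounded away from zero, $\rho_n\to\rho$ and $\theta(M)\to\theta$.
2. The $\xi_i$ are i.i.d. from a fixed law with mean zero, variance one and finite moments of all orders.
3. Given $\xi$, the $u_i$ are independent, with mean zero, variance $\sigma_i^2$ and uniformly bounded kurtosis.
4. For a fixed $C^1$ function $g$ with $\inf g>0$ and polynomially bounded derivative, one of the following holds:
   - **(O)** *Own innovation:* $\sigma_i^2=g(\xi_i)$, and $\epsilon(M)\to0$.
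   - **(W)** *Within residual:* $\sigma_i^2=g(Z_i)$, and $\xi$ is Gaussian.

Scheme (O) is ordinary i.i.d. heteroskedasticity. Scheme (W) contains the experiment that Halkiewicz (2026) offers in support of his conjecture. Let $\sigma^2=\mathbb E g(\xi_1)$ and $\gamma=\mathbb E[(\xi_1^2-1)g(\xi_1)]$. Put $\omega^2=\sigma^2+(1-\rho)\gamma$ under (O), and $\omega^2=\sigma^2+\gamma$ under (W).

### 2.2 The limit of HC2

**Theorem 2.1 (Limit and worst-case size).** *Under Assumption 2.1,*
$$\frac{\tilde X'u}{\|\tilde X\|}\Rightarrow N(0,\omega^2),\qquad \frac{\hat\Omega}{\|\tilde X\|^2}\to_p\omega^2_{\rm eff}=\theta\omega^2+(1-\theta)\sigma^2 .$$
*In either scheme, the supremum over $g$ and the admissible laws of $\lim\mathbb P(|T^{\rm HC2}|>z)$ is $2\Phi(-z\sqrt\theta)$, for every $z>0$.*

*Proof.* The displayed statistics do not depend on $Q_n$, so take $Q_n=1$. All moments of $Z_i$ and $\sigma_i^2$ are bounded uniformly in $i$ and $n$, and $\|\tilde X\|^2/m\to_p1$. Consider
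$$W_B=\sum_{i,j}B_{ij}Z_i^2\sigma_j^2,\qquad B=\operatorname{diag}(M_{ii})\quad\text{or}\quad B=(M_{ij}^2).$$
Both matrices are symmetric and entrywise nonnegative, with row sums $M_{ii}$.

**Means.** Let $R_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$. Under (W), Gaussian regression gives $\mathbb E[Z_i^2\sigma_j^2]=\sigma^2+\gamma R_{ij}^2$. Under (O), separating $\xi_j$ from the rest of $Z_i$ gives $\sigma^2+\gamma M_{jj}R_{ij}^2$, and $M_{jj}\to1-\rho$ uniformly. Hence $\mathbb EW_B/m$ tends to $\omega^2$ for the first $B$ and to $\omega^2_{\rm eff}$ for the second.

**Concentration.** Under (W), each partial derivative of $W_B$ in $Z$ has bounded second moment, and $\|R\|_{\rm op}\le1/\min_iM_{ii}$. The Gaussian Poincaré inequality gives $\operatorname{Var}W_B=O(n)$.

Under (O), write $W_B=\xi'M\Lambda M\xi$, where $\Lambda$ is diagonal with entries $\sum_jB_{ij}\sigma_j^2/M_{ii}$. Replace $\xi_k$ by an independent copy $\xi_k+\Delta_k$, and let $Z^{(k)}$ be the new $Z$. The change in $W_B$ is
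$$2\Delta_k(M\Lambda M\xi)_k+\Delta_k^2(M\Lambda M)_{kk}+\{g(\xi_k+\Delta_k)-g(\xi_k)\}\sum_iB_{ik}(Z_i^{(k)})^2 .$$
The last two terms have bounded second moments. The second moments of the first term sum to at most $4\,\mathbb E[\max_k\Delta_k^2\,\|\Lambda M\xi\|^2]=O(n^{3/2})$. The Efron–Stein inequality gives $\operatorname{Var}W_B=o(n^2)$.

**Score.** The conditional variance of $\tilde X'u$ is the first $W_B$. Since $\sum_i\tilde X_i^4\sigma_i^4=O_p(n)$, Lyapunov's theorem applies conditionally.

**Estimator.** We have $\max_i\tilde X_i^2=o_p(n)$, so $1-H_{ii}=M_{ii}(1+o_p(1))$ uniformly. Also $\hat u=Mu-(\hat\beta-\beta_0)\tilde X$ with $\hat\beta-\beta_0=O_p(n^{-1/2})$. Therefore $\hat\Omega=\sum_iZ_i^2(Mu)_i^2+o_p(n)$. This quadratic form has the second $W_B$ as its conditional mean. Its conditional variance is at most a constant times $\max_j\sigma_j^4\sum_iZ_i^4=o_p(n^2)$.

**Size.** The limit of $T^{\rm HC2}$ is normal with variance $\omega^2/\omega^2_{\rm eff}\le1/\theta$. For Gaussian $\xi$ and $g(s)=1+s^{2p}$ we have $\gamma/\sigma^2\ge p$. So this variance tends to $1/\theta$ as $p\to\infty$. ∎

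**Remark 2.1 (The bias is first order).** If $\epsilon=0$, then $\sum_{j\ne i}M_{ij}^4\le\rho_n^2(1-\rho_n)^2$. Hence
$$1-\rho_n\le\theta(M)\le1-\rho_n+\frac{\rho_n^2}{1-\rho_n},$$
and the same holds in the limit if $\epsilon\to0$. The bias $\omega^2-\omega^2_{\rm eff}$ is then $(\rho+O(\rho^2))(\omega^2-\sigma^2)$, whatever the number of factors.

## 3. Sharp Bounds by Number of Factors

**Theorem 3.1 (Extremal values of $\theta$).**

*(a) Every one-factor design has $\theta\ge3/4$, with equality when all cells have three observations.*

*(b) Every two-factor design has $\theta\ge1/3$. There is an absolute constant $C$ such that every two-factor design also has*
$$\theta\ge\tfrac37-C\epsilon .$$

*(c) For each integer $\ell\ge1$ there are two-factor designs with $\epsilon=0$, $n\to\infty$, $\rho_n\to1-1/(3\ell)$ and $\theta\to3/7$.*

*(d) For values of $\rho$ arbitrarily close to one, there are arbitrarily large three-factor designs with equal cell sizes within each factor, $\epsilon=0$, $\rho_n=\rho$ and*
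$$\theta\le16\,(1-\rho)\Big(\log\frac1{1-\rho}\Big)^{3/2}.$$

Combining this with Theorem 2.1 gives the following.

**Corollary 3.1 (Worst-case size).** *Consider all sequences satisfying Assumption 2.1 with $\epsilon\to0$. In either scheme, the supremum of $\lim\mathbb P(|T^{\rm HC2}|>z)$ is $2\Phi(-z\sqrt{3/4})$ with one factor, $2\Phi(-z\sqrt{3/7})$ with two, and $1$ with three. Under (W), the two-factor supremum is at most $2\Phi(-z/\sqrt3)$ even without $\epsilon\to0$.*

### 3.1 One factor and three factors

Two rules follow from the definition. For block-diagonal $M$, $\theta$ is the rank-weighted average of its values on the blocks. Also, $\theta(M\otimes M')=\theta(M)\theta(M')$.

*Proof of Theorem 3.1(a).* A cell of size $T\ge2$ contributes the block $M_T=I-\mathbf1\mathbf1'/T$, for which
$$\theta_T=\Big(1-\frac1T\Big)\Big(1+\frac1{(T-1)^3}\Big)=1-\frac{T-2}{(T-1)^2}\ge\frac34 .$$
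Equality holds at $T=3$. ∎

*Proof of Theorem 3.1(d).* Take $T\ge3$ and $K=(T-1)^3$. Index the observations by $(a,k,s)\in\{1,\dots,T\}^K\times\mathbb Z_K\times\{\pm1\}$, and define three factors.

- The cells of the first are the pairs $\{(a,k,1),(a,k,-1)\}$.
- The cells of the second are the pairs $\{(a,k,-1),(a,k+1,1)\}$.
- A cell of the third fixes $k$, $s$ and all coordinates of $a$ except the $k$th.

A vector is orthogonal to the first two sets of dummies exactly when it has the form $s\,\zeta(a)$. It is also orthogonal to the third exactly when $\zeta$ sums to zero along every coordinate line. So $M$ is the Kronecker product of $M_T^{\otimes K}$ with a rank-one projection whose entries are $\pm1/(2K)$. This gives $\epsilon=0$ and
$$1-\rho=\frac{(1-1/T)^K}{2K},\qquad\theta=\theta_T^K\le2\mathrm eK(1-\rho).$$
Finally, $\log\frac1{1-\rho}\ge K/T\ge K^{2/3}/2$ and $2^{5/2}\mathrm e<16$. Letting $T$ grow sends $\rho$ to one. Disjoint copies make $n$ arbitrarily large without changing $\rho$ or $\theta$. ∎

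### 3.2 Two factors as an electrical network

With two factors, regard the cells as vertices and each observation as an edge directed from its first cell to its second. The range of $M$ is then the space of circulations, and the span of $D$ is the space of potential differences. Reversing an edge only changes signs in $M$, so we may reorient freely. Since $M_{ii}>0$, the graph has no bridges.

A component that is a cycle has $\theta=1$ and can be discarded when proving lower bounds. In the other components, a *chain* is a maximal path, possibly closed, whose interior vertices have degree two. The chains form the edge set $E$ of a multigraph with degrees $d_v\ge3$. Its circulation space has dimension $m$, so
$$m\ \ge\ \tfrac12\sum_v(d_v-2)\ \ge\ \tfrac13|E| .\tag{1}$$

Orient each chain consistently, and let $\ell_e$ be the length of chain $e$. Circulations are constant along chains, so $M_{ij}$ has a common value $M_{ef}$ for $i\in e$ and $j\in f$. Thus
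$$m=\sum_e\ell_eM_{ee},\qquad m\theta=\sum_{e,f}\ell_e\ell_f\frac{M_{ef}^4}{M_{ee}M_{ff}} .\tag{2}$$
Keeping only the terms $e=f$ gives $m\theta\ge m^2/|E|\ge m/3$. This proves the first claim of Theorem 3.1(b).

For the second claim, define the current $c_{ef}=|M_{ef}|/M_{ee}$. Call a vertex *cubic* if its degree is three, and *large* otherwise.

**Lemma 3.1 (Random paths).** *Let $e$ be a chain that is not a loop. There is a random simple path $\pi$ between its endpoints, avoiding $e$, such that $\mathbb P(f\in\pi)=c_{ef}$ for $f\ne e$ and, almost surely,*
$$\ell_e+\sum_{f\in\pi}\ell_fc_{ef}=1/M_{ee}.$$
*If $f\ne e$ shares a cubic vertex with $e$, then $|c_{ef}-\frac12|\le\epsilon/2$.*

*Proof.* Fix an observation $i\in e$. Column $i$ of $M$, divided by $M_{ii}$, is a circulation with value one on $e$. Column $i$ of $I-M$ is a potential difference. Off $e$, the circulation is therefore an acyclic unit flow from the head of $e$ to its tail. Such a flow is a convex combination of simple directed paths, and this defines $\pi$.

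The signed indicator $\chi$ of the cycle formed by $e$ and $\pi$ satisfies $M\chi=\chi$. The $i$th coordinate of this equation is the displayed identity.

The three chains $e,f,f'$ at a cubic vertex are distinct, since a loop there would force a bridge. Orient them away from the vertex. The three corresponding columns of $M$ sum to zero, so $-2M_{ef}=M_{ee}+M_{ff}-M_{f'f'}$. This gives the last claim. ∎

### 3.3 The bound 3/7

We may assume $\epsilon\le1/2$. All $O(\cdot)$ constants in this subsection are absolute. Let $r=\min_iM_{ii}$ and
$$x_e=3r\ell_e,\qquad\delta_e=x_e-1,\qquad\Theta=\sum_{e,f}x_ex_fc_{ef}^4 .$$
Since $\ell_eM_{ee}^2\le M_{ee}$, we have $0<x_e\le3$. Equation (2) and Lemma 3.1 give
$$9m\theta\ge\frac{\Theta}{1+\epsilon},\qquad\sum_ex_e\ge\frac{3m}{1+\epsilon},\tag{3}$$
$$x_e+\sum_{f\in\pi}x_fc_{ef}=3+O(\epsilon).\tag{4}$$

In the infinite cubic tree, $x_e=1$ and the current halves at each step. A finite graph might do better by steering current into short chains, or by closing its cycles early. We charge both possibilities to $\sum_e\delta_e^2$, which the diagonal terms of $\Theta$ supply. The argument uses a scalar inequality, a bound along each path, and an average over the graph.

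**Lemma 3.2 (Scalar inequalities).** *Let $0<x\le3$, $y>0$, $t=xy$ and $\delta=x-1$. Then*
$$J(x,y):=xy^3+\frac{4-x}y+4\delta^2\ \ge\ 4+\frac83\,\frac{(t-1)_+^2}t,\tag{5}$$
$$xy^3+\frac{2(4-x)}y+8\delta^2\ \ge\ \frac{16}7(1+t).\tag{6}$$

*Proof.* Put $A=x(y-1)=t-1-\delta$. Expanding gives
$$t(J-4)=A^2(y^2+2y+3)+4A\delta+4t\delta^2\ \ge\ 3A^2+4A\delta+4t\delta^2 .$$
If $t\ge1$, the right side is at least $3A^2+4A\delta+4\delta^2=\frac83(t-1)^2+\frac13(A-2\delta)^2$. If $t=1-s<1$, it equals $3s^2+3\delta^2+s\delta(2-4\delta)$, which is nonnegative because $|2-4\delta|\le6$. This proves (5).

Since $(t-1)_+^2/t\ge\frac34t-1$, (5) gives $J\ge\max\{4,\frac43+2t\}$. Term by term, the left side of (6) is at least $\frac53J(x,\frac56y)$. It is therefore at least $\max\{\frac{20}3,\frac{20+25t}9\}$. The first entry suffices for $t\le1$, and the second for $t\ge1$. ∎

Each chain has two *ends*, which are cubic or large according to their vertices. Let $\nu_e$ be the number of cubic ends of $e$. Two distinct chains are *neighbors* if they share a cubic vertex, and *twins* if they share two.

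A *branch* of depth $k\ge1$ is a directed non-backtracking walk $(e,f_1,\dots,f_k)$ whose $k$ interior vertices are cubic. Its *root* is $e$ and its *tip* is $f_k$. It is *blocked* if its final vertex is large.

Fix $e$ with $\nu_e\ge1$, and a realization of $\pi$ with $N$ chains. From each cubic end of $e$, follow $\pi$ to form a branch, called an *arm*, by these rules.

- If $\pi$ contains a large vertex, possibly an endpoint, each arm stops at the first large vertex it meets. The arms are blocked and share no chain of $\pi$.
- Otherwise both arms have depth $\lceil N/2\rceil$. They share the middle chain if $N$ is odd.

Let $F$ be the sum of $x_fc_{ef}^3$ over the chains of $\pi$ that are not neighbors of $e$. Because $\pi$ is simple, $F$ includes every chain at depth two or more on an arm. Let $U$ be the sum, over the arms $(e,f_1,\dots,f_p)$, of the charge
$$\frac{(\delta_e+\delta_{f_1})^2}{14}+\sum_{k=2}^p\Big[\frac{4-x_{f_k}}{16^k\,c_{ef_k}}+\frac{4\delta_{f_k}^2}{8^k}\Big]+\frac47\,8^{-p}\,\mathbf 1\{\text{the arm is blocked}\}.$$

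**Lemma 3.3 (Pathwise bound).** *Almost surely,*
$$F+U\ \ge\ \frac{\nu_e}{14}+\frac37\,\mathbf 1\{\pi\text{ consists of a twin of }e\}-O(\epsilon).$$

*Proof.* For a chain $f$ at depth $k\ge2$ on an arm, put $y=2^kc_{ef}$ and $t=x_fy$. Its term in $F$ and its bracket in $U$ add up to $8^{-k}J(x_f,y)$. We also use
$$4\sum_{k=2}^p8^{-k}=\frac1{14}-\frac47\,8^{-p}.\tag{7}$$

**Blocked arms.** By (5) and (7), each arm contributes at least $1/14$. In the remaining cases all vertices of $\pi$ are cubic and $\nu_e=2$.

**The case $N=1$.** The path is a twin $f$. Applying (4) with root $e$ and with root $f$ gives $x_e+x_f/2=3+O(\epsilon)$ and $x_f+x_e/2=3+O(\epsilon)$. So $x_e$ and $x_f$ both equal $2+O(\epsilon)$, and $U=\frac47+O(\epsilon)$.

**The cases $N=2q$ and $N=2q+1$, with $q\ge1$.** Let $\sum'$ run over the positions of depth $2\le k\le q$ on both arms. Define
$$S=\frac1{14}\sum_{\rm arms}(\delta_e+\delta_{f_1})^2+\frac83{\sum}'8^{-k}\frac{(t-1)_+^2}t,\qquad G=\frac12\sum_{\rm arms}(\delta_e+\delta_{f_1})+{\sum}'2^{-k}(t-1).$$
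By (5) and (7), the terms of $F+U$ other than those of a shared middle chain add up to at least $\frac17-\frac878^{-q}+S$. We claim that
$$S\ \ge\ \tfrac87\,8^{-q}\min\{1,(2^{q-1}G)_+^2\}.\tag{8}$$
If some $t$ in $\sum'$ exceeds 2, its term alone is at least $\frac438^{-q}$. Otherwise $8/(3t)\ge8/7$ throughout, and Cauchy–Schwarz gives
$$G_+^2\le2S\Big(\frac72+\frac78\sum_{k=2}^q2^k\Big)=\frac72\,2^qS .$$
This proves (8). Its right side is 1-Lipschitz in $G$.

If $N=2q$, then (4) and $c_{ef_1}=\frac12+O(\epsilon)$ give $G=2^{1-q}+O(\epsilon)$. Hence $S\ge\frac878^{-q}-O(\epsilon)$, as required.

If $N=2q+1$, let $t_*$ be the value of $t$ at the middle chain. Now $G=2^{1-q}(1-t_*/4)+O(\epsilon)$. Since $\min\{1,s_+^2\}\ge s-\frac14$ for $s\le1$,
$$S\ge\tfrac27\,8^{-q}(3-t_*)-O(\epsilon).$$
The middle chain appears once in $F$ and twice in $U$. By (6) it contributes at least $\frac278^{-q}(1+t_*)$. The two bounds add up to $\frac878^{-q}-O(\epsilon)$, as required. ∎

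*Proof of the second claim of Theorem 3.1(b).* Let $\mathcal B_k$ be the set of branches of depth $k$, and let $b_k$ be the number that are blocked. In sums over $\mathcal B_k$, $e$ denotes the root and $f$ the tip. The sums $\sum_{\rm cub}$ and $\sum_{\rm large}$ run over cubic and large ends, with $x$ and $\delta$ evaluated at the chain to which the end belongs.

Reversal is a bijection of $\mathcal B_k$ that exchanges root and tip. At most $2^k$ members of $\mathcal B_k$ leave their root through a given cubic end, and exactly two do when $k=1$. By reversal, at most $2^k$ finish at a given large end.

**Averaging over paths.** A given branch is an initial segment of an arm with probability at most $c_{ef}$, because $\pi$ must contain its tip. The probability is also at most $\frac12+O(\epsilon)$, because $\pi$ must contain $f_1$. We use the first bound for the terms of $U$ that contain $1/c_{ef}$, and the second for all other terms.

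Put $w_e=\min\{x_e,5/4\}$. For a root with $\nu_e\ge1$, the chains other than $e$ and its neighbors contribute $x_e\mathbb EF\ge w_e\mathbb EF$ to $\Theta$.

The neighbors contribute $x_ex_f/16+O(\epsilon)$ for each branch of depth one, except that this counts each twin twice. The overcount is $\frac14+O(\epsilon)$ per twin. It is covered by the twin term of Lemma 3.3, which adds $\frac54\cdot\frac37\cdot\frac12+O(\epsilon)=\frac{15}{56}+O(\epsilon)$ to the bound on $w_e\mathbb EF$.

Summing over roots, and using $w_e\le5/4$ and $|E|\le3m$, we obtain
$$\Theta\ \ge\ \sum_ex_e^2+I_1+I_2-I_3-I_4-O(\epsilon m),$$
where
$$I_1=\sum_{\mathcal B_1}\Big[\frac{x_ex_f}{16}-\frac5{112}(\delta_e+\delta_f)^2\Big],\qquad I_2=\sum_{\rm cub}\frac w{14}-\sum_{k\ge2}16^{-k}\sum_{\mathcal B_k}w_e(4-x_f),$$
$$I_3=\frac52\sum_{k\ge2}8^{-k}\sum_{\mathcal B_k}\delta_f^2,\qquad I_4=\frac5{14}\sum_{k\ge1}8^{-k}b_k .$$

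**Averaging over branches.** The summand of $I_1$ is at least $\frac1{16}(1+\delta_e+\delta_f)-\frac{13}{224}(\delta_e^2+\delta_f^2)$. By reversal,
$$I_1\ge\sum_{\rm cub}\Big[\frac{1+2\delta}8-\frac{13}{56}\delta^2\Big].$$

For $I_2$, use $x_f\ge w_f$, reversal, and the identity
$$2(w_e+w_f)-w_ew_f=2+\tfrac12(w_e^2+w_f^2)-\tfrac12(w_e+w_f-2)^2 .$$
These give $\sum_{\mathcal B_k}w_e(4-x_f)\le\sum_{\mathcal B_k}(2+w_e^2)\le2^k\sum_{\rm cub}(2+w^2)$. Now $w-1=\min\{\delta,\frac14\}\ge\delta-\delta^2$ and $(w-1)^2\le\delta^2$, so
$$I_2\ge\sum_{\rm cub}\frac{1+2(w-1)-(w-1)^2}{56}\ge\sum_{\rm cub}\frac{1+2\delta-3\delta^2}{56}.$$

The branch counts give $I_3\le\frac5{24}\sum_{\rm cub}\delta^2$ and $I_4\le\sum_{\rm large}\frac5{42}$.

**Summing over ends.** Split each $x_e^2$ equally between the two ends of $e$. Since $\frac{13}{56}+\frac3{56}+\frac5{24}=\frac{83}{168}<\frac12$, a cubic end receives at least
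$$\frac{x^2}2+\frac{1+2\delta}7-\frac{\delta^2}2=\frac97x-\frac9{14}.$$
A large end receives at least
$$\frac{x^2}2-\frac5{42}\ \ge\ \frac97x-\frac{81}{98}-\frac5{42}\ \ge\ \frac97x-\frac{27}{28}.$$
In both cases, an end at $v$ receives at least $\frac97x-\frac{27}{14}(1-2/d_v)$. By (1) and (3),
$$\Theta\ \ge\ \frac{18}7\sum_ex_e-\frac{27}{14}\sum_v(d_v-2)-O(\epsilon m)\ \ge\ \frac{27}7m-O(\epsilon m).$$
The first inequality of (3) now gives $\theta\ge\frac37-O(\epsilon)$. ∎

### 3.4 Extremal two-factor designs

**Lemma 3.4 (Designs of large girth).** *For each integer $d\ge3$ there are two-factor designs with $d$ observations in every cell, $\epsilon=0$, $n\to\infty$, $\rho_n\to2/d$ and*
$$\theta\to\frac{d^2-3d+3}{d^2-d+1}.$$

*Proof.* A free product of finite groups is residually finite (Gruenberg, 1957). So for each $L$, the group $\mathbb Z_d*\mathbb Z_d$ has a finite quotient in which no nonempty reduced word of at most $2L+2$ syllables is the identity. Take its elements as observations, and take the left cosets of the two cyclic subgroups as the two factors.

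The resulting graph is connected and $d$-regular, with girth above $2L+2$. Left multiplication preserves both factors and is transitive on observations. Hence $\epsilon=0$ and $M_{ii}=1-2/d+1/n$.

Let $b=d-1$, fix $i$, and put $z_j=M_{ij}/M_{ii}$. Then
$$\|z\|_2^2=1/M_{ii}\le\frac{b+1}{b-1}=1+2\sum_{k\ge1}b^{-k}.$$
On each side of edge $i$ there are $b^k$ edges at depth $k\le L$. Orient them to continue the direction of $i$. By flow conservation, the values of $z$ on each such layer sum to one.

Let $z^L$ equal one on $i$, $b^{-k}$ on these layers, and zero elsewhere. Then $z'z^L=\|z^L\|_2^2$, so $\|z-z^L\|_2^2\le2\sum_{k>L}b^{-k}$. As $L\to\infty$,
$$\theta=M_{ii}\sum_jz_j^4\to\frac{b-1}{b+1}\Big(1+\frac2{b^3-1}\Big)=\frac{b^2-b+1}{b^2+b+1}.\qquad∎$$

*Proof of Theorem 3.1(c).* Take $d=3$ in Lemma 3.4, and replace every edge by a path of $\ell$ edges. The graph remains bipartite, so it is again a two-factor design. Up to signs, $M$ becomes $M\otimes(\mathbf1\mathbf1'/\ell)$. This preserves $\theta$ and $\epsilon$, and divides $1-\rho_n$ by $\ell$. ∎

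For $\ell=2$, the extremal design is a labor market in which every worker is seen once at each of two firms, every firm has three workers, and the mobility network has no short cycles.

## 4. Numerical Illustration

At moderate saturation, a short argument nearly matches Lemma 3.4.

**Proposition 4.1 (Moderate saturation).** *In a two-factor design in which no two observations share both cells,*
$$\theta\ge(1+\epsilon)^{-3}(1-\rho_n)\Big[1+2\Big(\frac{\rho_n}{2-\rho_n}\Big)^3\Big].$$

*Proof.* Work in the original graph, and let $i$ be an edge with endpoints $v$ and $v'$. The other edges at $v$ carry total absolute current at least one, and so do the other edges at $v'$. These two sets are disjoint. By Hölder's inequality,
$$\sum_j(M_{ij}/M_{ii})^4\ge1+(d_v-1)^{-3}+(d_{v'}-1)^{-3}.$$
The average of $1/d_v$ over the $2n$ edge ends is at least $\rho_n/2$, and $s\mapsto(s/(1-s))^3$ is increasing and convex. Apply Jensen's inequality and $M_{ii}^3/M_{jj}\ge(1+\epsilon)^{-3}(1-\rho_n)^2$. ∎

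Table 1 evaluates these formulas. No simulation is involved.

*Table 1. Two-factor designs with $\epsilon\to0$ and at most one observation per pair of cells. Sizes refer to a nominal 5% test under Assumption 2.1.*

| $\rho$ | Lower bound on $\theta$ | $\theta$ in our examples | Worst-case size | Size bound from $\theta\ge1-\rho$ |
|---|---|---|---|---|
| 1/10 | 0.90026 | 0.90026 | 6.3% | 6.3% |
| 1/4 | 0.75437 | 0.75439 | 8.9% | 9.0% |
| 1/2 | 0.53704 | 0.53846 | 15.0–15.1% | 16.6% |
| 2/3 | 3/7 | 3/7 | 19.95% | 25.8% |
| 5/6 | 3/7 | 3/7 | 19.95% | 42.4% |
| 8/9 | 3/7 | 3/7 | 19.95% | 51.4% |

The formulas also explain the evidence behind the conjecture of Halkiewicz (2026). His experiment uses complete $N\times T$ panels, where $\theta=\theta_N\theta_T$, and a variance function with $\omega^2=2\sigma^2$. The saturations $1/4$ and $1/2$ correspond to $T=4$ and $T=2$. Theorem 2.1 predicts sizes of 6.5% and 5.0%, and he reports 6.5–6.6% and 5.0–5.5%.

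The return to nominal size occurs because $\theta_2=1$, so it is special to two-period panels. At the same saturation $1/2$ and with the same variance function, the design of Lemma 3.4 with $d=4$ has limiting size 8.6%.

## 5. Discussion

Under Assumption 2.1 with asymptotically uniform leverage, the smallest constant by which HC2 must be multiplied to give valid tests in all designs is $4/3$ for one factor and $7/3$ for two. The corresponding 5% critical values are about 2.263 and 2.994. For three factors no constant suffices. The same conclusions hold for HC1, which is asymptotically equivalent to HC2 here.

HC3 multiplies HC2 by $1/(1-\rho)$ in the limit. With two factors, it therefore inflates more than any admissible design requires once $\rho>4/7$. In the three-factor designs of Theorem 3.1(d), its correction is necessary up to a power of a logarithm.

The bounds average over observations, so they do not cover variance patterns tailored to particular observations, or dependent errors. Two questions remain open for two-factor designs with non-uniform leverage. Under (W), we place the exact constant between $1/3$ and $3/7$ but do not determine it. Under (O), a differently weighted coefficient replaces $\theta$, and we have not proved a bound that is free of the saturation.
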